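\documentclass[12pt,draftclsnofoot,onecolumn,romanappendices]{IEEEtran}
\usepackage{cite,amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}
\newtheorem{example}{Example}
\newcommand{\dv}{\mathbf}
\newcommand{\mc}{\mathcal}
\newcommand{\E}{\mathrm{E}}
\DeclareMathOperator{\tr}{tr}
\allowdisplaybreaks

\begin{document}
\title{On the Asymptotic Capacity of Gaussian Cloud Radio Access Networks with Daisy-Chained Fronthaul}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study the Gaussian uplink of a cloud radio access network in which $K$ relays are wired in series, and each relay may process the bits it receives in any way. The fronthaul is a fixed tree of long chains. We let $K$ grow with a fixed number of users, assuming that the received power is at most polynomial in $K$ and is spread evenly along each chain. For oblivious relays and fixed Gaussian codebooks, we determine the capacity region up to $o(1)$ in the users' rates and $O(\log\log K)$ in the link capacities. Combining the outputs of a chain of $K$ relays costs $\frac12\log K$ per link and per real signal dimension, to first order. A link must carry the larger of this cost and the rate that the chain delivers, and not their sum. For one user and one chain of identical relays, the resulting scheme achieves up to twice the rate of sequential Gaussian recompression. The converse rests on an inequality, with the sharp leading constant, for the memory needed to estimate a sum in one pass. Under the same assumptions, codebook-aware relays and arbitrary codebooks asymptotically gain at most $1.73$ bits per user, with the same allowance in the link capacities.
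\end{abstract}

\section{Introduction}

In a cloud radio access network (CRAN), relays describe their received signals to a central processor (CP) over fronthaul links of finite capacity. Relays that do not know the users' codebooks are called oblivious~\cite{SSSK}. Estella Aguerri, Zaidi, Caire and Shamai~\cite{EZCS} found the capacity region with oblivious relays when the relay outputs are conditionally independent and every relay has its own link to the CP. They evaluated this region for Gaussian channels and Gaussian codebooks, and bounded the loss due to obliviousness by a term of order $\log K$, where $K$ is the number of relays. See also~\cite{GHK}.

A large antenna system often cannot give each relay its own cable. The relays are instead connected in series, as in multi-hop fronthaul~\cite{PSSS}, chained MIMO~\cite{EZ} and radio stripes~\cite{SBL}. A relay then hears the descriptions made upstream, and it may merge them with its own signal. Two kinds of strategies are standard. With \emph{routing}, each relay compresses its own output and forwards everything else. With \emph{recompression}, it reconstructs the incoming description, combines it linearly with its output and compresses the result~\cite{DW,PSSS,EZ}. Cascaded oblivious relays are also considered in~\cite{Ensan}.

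Much less is known about converses. The proof in~\cite{EZCS} needs each fronthaul message to depend on one relay output. In the related problem of computing a sum along a cascade, the inner and outer bounds of~\cite{CSE} do not meet even for two nodes. The bounds of~\cite{YGK} for longer cascades are aimed at small distortion. To our knowledge, the capacity of a long chain of relays with in-network processing has not been determined, even to within a constant.

In this work we determine it asymptotically. We consider a fixed number $L$ of users and a fixed tree of long chains, which we call stripes. We assume that the received power is polynomially bounded in $K$ and is spread evenly along each stripe (Definition~\ref{def:reg}). Under these assumptions we show the following.
\begin{enumerate}
\item With oblivious relays and fixed Gaussian codebooks, the capacity region is given by a convex program, up to $o(1)$ in the rates and $O(\log\log K)$ in the link capacities (Theorem~\ref{th:main}). When the total received power converges and the link capacities scale as $\log K$, this gives the exact limit of the region (Corollary~\ref{cor:limit}).
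\item For one stripe that hears all signal directions, the link capacity needed in that model to approach the centralized sum capacity $C_{\rm MIMO}$ is
\[
\max\Big\{C_{\rm MIMO},\ \frac L2\log K\Big\}+o(\log K)
\]
(Corollary~\ref{cor:max}). In a symmetric one-user example, Gaussian recompression needs the sum of the two terms, and routing needs a capacity linear in $K$.
\item Codebook-aware relays and arbitrary codebooks gain at most $1.73$ bits per user for large $K$, with the same allowance in the link capacities (Theorem~\ref{th:aware}). The cut-set bound can exceed the capacity by an unbounded amount.
\end{enumerate}

The converses connect the CRAN with streaming algorithms: a stripe reads the relay noises once, and the fronthaul message is its memory. Braverman, Garg and Woodruff~\cite{BGW} showed that computing the majority of $m$ coins in one pass needs $\Omega(\log m)$ bits per instance. We use their way of accounting for information. Our contribution here is a martingale test function, which gives the sharp leading constant at every accuracy (Lemma~\ref{lem:stream}). As in~\cite{EU,EZCS}, Fisher information then turns this into a rate bound.

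The coding scheme adds the relay outputs modulo a small number, and resolves the ambiguity at the end of the stripe. Modular computation of linear functions goes back to~\cite{KM,KP}, and unwrapping with side information is used in~\cite{Ord}. What is new is the schedule, under which no link carries the running sums and the final description at full size together.

\subsection*{Outline and Notation}
Section~\ref{sec:model} describes the model. Section~\ref{sec:main} gives the capacity region with oblivious relays and compares it with known schemes. Section~\ref{sec:aware} treats codebook-aware relays. The main proofs are in the appendices.

Logarithms are natural, and rates are in nats unless bits are named. We let $\mc L=[1\!:\!L]$, $R_{\mc T}=\sum_{l\in\mc T}R_l$ and $x(\mc S)=\sum_{j\in\mc S}x_j$. For an $L\times L$ matrix $\dv A\succeq\dv 0$, $\dv A_{\mc T}$ is the principal submatrix indexed by $\mc T\subseteq\mc L$, and
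\[
\psi_{\mc T}(\dv A):=\tfrac12\log\det(\dv I+\dv A_{\mc T}),\qquad \psi_\emptyset:=0 .
\]
We often use that $\psi_{\mc T}(\eta\dv A)\le\psi_{\mc T}(\dv A)+\frac{|\mc T|}2\log\eta$ for $\eta\geq1$. The vector $(\dv R-\delta)^+$ has entries $\max\{R_l-\delta,0\}$. If $R_{\mc T}\le\psi_{\mc T}(\dv A)+|\mc T|\delta$ for all $\mc T$, then $(\dv R-\delta)^+$ satisfies these bounds with $\delta=0$. The symbols $o(\cdot)$ and $O(\cdot)$ refer to $K\to\infty$. The blocklength $n$ tends to infinity first.

\section{System Model}\label{sec:model}

User $l\in\mc L$ sends a real symbol $X_l$ in each channel use. Relay $k\in[1\!:\!K]$ receives
\begin{equation}
\dv Y_k=\dv H_k\dv X+\dv N_k,\qquad \dv X=(X_1,\dots,X_L)^T .
\end{equation}
The real matrices $\dv H_k$ are fixed, are known to all nodes, and may have any number of rows. The noises are standard Gaussian and independent across relays and time.

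The relays are divided into $M$ stripes. Stripe $j$ is a chain of $K_j$ relays, each with one outgoing link of capacity $C_j$. Each link leads to the next relay of the chain, except for the last, which leads to the CP or to the first relay of another stripe. The stripes form a tree directed towards the CP. Let $\mc U_j$ be the set of stripes strictly upstream of stripe $j$, let $\dv C=(C_1,\dots,C_M)$, and let
\[
\dv G_j:=\sum_{k\in\text{stripe }j}\dv H_k^T\dv H_k .
\]

\subsection{Formal Definitions}

In a code of length $n$, the users have independent uniform messages of rates $R_1,\dots,R_L$. Relay $k$ of stripe $j$ sends an index $J_k\in[1\!:\!e^{nC_j}]$. This index is an arbitrary function of $\dv Y_k^n$ and of the indices that the relay receives. The relays may use randomness that is independent of the messages, codebooks and noises. The CP knows the codebooks, and decodes all messages from the collection $J_{\rm CP}$ of indices that reach it. We consider two settings.
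\begin{enumerate}
\item \emph{Oblivious relays and fixed Gaussian codebooks.} The codebook of user $l$ has i.i.d.\ $\mc N(0,p_l)$ entries, for some $p_l\le1$. The codebooks are independent, and the relay functions do not depend on them. The error probability is averaged over the codebooks, as in~\cite{SSSK,EZCS}.
\item \emph{Unconstrained relays and codebooks.} The codebooks are arbitrary, have average power at most one, and are known to all nodes.
\end{enumerate}
The capacity region is the closure of the set of rate vectors $\dv R$ achievable with vanishing error probability. We denote it by $\mc C_{\rm G}(\dv C)$ in the first setting and by $\mc C^{\rm uncons}(\dv C)$ in the second.

\begin{definition}\label{def:reg}
A sequence of networks with $K\to\infty$ is \emph{regular} if $L$, $M$ and the tree of stripes are fixed, and there are constants $a,\kappa>0$ and a sequence $\epsilon\to0$ such that the following hold for every $j$.
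\begin{enumerate}
\item $K_j\ge K^a$ and $\dv G_j\preceq K^\kappa\dv I$.
\item Stripe $j$ can be cut into $m_j=K_j^{1-o(1)}$ \emph{windows} of consecutive relays so that every window $w$ satisfies
\begin{equation}\label{eq:reg}
\frac{1-\epsilon}{m_j}\,\dv G_j\ \preceq\ \sum_{k\in w}\dv H_k^T\dv H_k\ \preceq\ \frac{1+\epsilon}{m_j}\,\dv G_j .
\end{equation}
\end{enumerate}
\end{definition}

The matrices $\dv G_j$ may be singular, and may scale differently for different users and stripes. The link capacities are unrestricted.

\begin{remark}\label{rem:reg}
Suppose that the relays of stripe $j$ have one antenna and independent channel vectors drawn from $\mc N(\dv 0,\dv\Sigma_j)$. Then~\eqref{eq:reg} holds with probability tending to one, for windows of about $\log^2K$ relays and $\epsilon=(\log K)^{-1/4}$. This follows from a Chernoff bound and a union bound. For $L=1$, the second condition holds for any gains such that no relay has more than a fraction $K_j^{-1+o(1)}$ of $G_j$. It suffices to cut the stripe at the quantiles of the cumulative gain.
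\end{remark}

\subsection{Some Useful Implications}

For a converse we may fix the relays' randomness. Let $F_l$ be the codebook and $m_l$ the message of user $l$. In both settings,
\[
I(m_{\mc T};J_{\rm CP}|m_{\mc T^c},F_{\mc L})\le I(m_{\mc T},F_{\mc T};J_{\rm CP}|m_{\mc T^c},F_{\mc T^c})= I(X^n_{\mc T};J_{\rm CP}|X^n_{\mc T^c}).
\]
Hence Fano's inequality gives, with $\epsilon_n\to0$,
\begin{equation}\label{eq:fano}
n(R_{\mc T}-\epsilon_n)\le I(X^n_{\mc T};J_{\rm CP}|X^n_{\mc T^c}),\qquad\mc T\subseteq\mc L .
\end{equation}
The right side is not conditioned on the codebooks. In the oblivious setting, $X_l^n$ is therefore i.i.d.\ $\mc N(0,p_l)$, as in~\cite[Lemma 1]{EZCS}.

The next lemma accounts for the serial structure. For $m\ge3$ let
\[
\beta(m):=\frac{\log m-\log\log m}{1+1/\log m},
\]
so that $\beta(m)/\log m\to1$.

\begin{lemma}\label{lem:stream}
Let $\Omega,\omega_1,\dots,\omega_m$ be independent. Let $\dv Z_w\in\mathbb R^d$ be a centered function of $\omega_w$ such that $\E\, e^{\langle\dv t,\dv Z_w\rangle}\le e^{|\dv t|^2/2}$ for all $\dv t$. Let $J_0$ be constant, and let $J_w=f_w(\Omega,J_{w-1},\omega_w)$ be discrete with $H(J_w|\Omega)\le h$ for all $w$. Then
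\begin{equation}\label{eq:stream}
\E\,\big|\E[\dv Z_1+\dots+\dv Z_m\,|\,\Omega,J_m]\big|^2\le\frac{2hm}{\beta(m)} .
\end{equation}
\end{lemma}
\begin{proof}
See Appendix~\ref{app:stream}.
\end{proof}

An encoder that sees all the $\dv Z_w$ at once can make the left side of order $hm$. Reading them in sequence costs a factor $\log m$, whatever the dimension $d$.

\section{Oblivious Relays with Gaussian Codebooks}\label{sec:main}

\subsection{Capacity Region of a Class of Multi-Hop CRANs}

Let $\mc R^\star(\dv C)$ be the set of $\dv R\geq\dv 0$ for which there are numbers $x_j\ge0$ and $L\times L$ matrices $\dv 0\preceq\dv B_j\preceq\dv I$ such that
\begin{subequations}\label{eq:region}
\begin{align}
R_{\mc T}&\le\psi_{\mc T}\Big(\sum_{j=1}^M\dv G_j^{1/2}\dv B_j\dv G_j^{1/2}\Big),\label{eq:A}\\
R_{\mc T}&\le x(\mc S)+\psi_{\mc T}\Big(\sum_{j\notin\mc S}\dv G_j\Big),\label{eq:B}\\
C_j&\ge x(\mc U_j)+\max\Big\{x_j,\ \frac{\tr\dv B_j}2\log K_j\Big\},\label{eq:C}
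\end{align}
\end{subequations}
for all $\mc T\subseteq\mc L$, $\mc S\subseteq[1\!:\!M]$ and $j\in[1\!:\!M]$. This set is compact and convex.

\begin{theorem}\label{th:main}
For every regular sequence of networks there are $\delta_K=o(1)$ and $\lambda_K=O(\log\log K)$ such that, for all large $K$ and all link capacities $\dv C$:
\begin{enumerate}
\item if $\dv R\in\mc C_{\rm G}(\dv C)$, then $(\dv R-\delta_K)^+\in\mc R^\star(\dv C)$;
\item if $\dv R\in\mc R^\star(\dv C)$, then $(\dv R-\delta_K)^+\in\mc C_{\rm G}(\dv C+\lambda_K)$.
\end{enumerate}
Here $\lambda_K$ is added to every entry of $\dv C$.
\end{theorem}
\begin{proof}
The converse part is proved in Appendix~\ref{app:conv} and the direct part in Appendix~\ref{app:dir}.
\end{proof}

\begin{remark}
The number $x_j$ is the rate of the description that stripe $j$ delivers, and $x(\mc U_j)$ is the traffic that passes through it. The matrix $\dv B_j$ gives the fraction of the stripe's array gain that is collected in each direction. The same parametrization appears in~\cite[Theorem 5]{EZCS}, where a relay pays $-\frac12\log\det(\dv I-\dv B_j)$ in addition to the information that it delivers. A long stripe pays $\frac12\tr\dv B_j\log K_j$. This cost competes with the transit traffic, but not with the stripe's own description.
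\end{remark}

\begin{remark}
The scheme has two phases. The running sum of $K$ unit-variance noises has range about $\sqrt K$, and it must be kept to about unit precision so that rounding errors do not dominate. This takes $\frac12\log K$ nats. In the first phase, almost all relays keep only these digits of the sum. The higher digits, which are due to the signal, are discarded. Once a sum is complete, its low digits are no longer needed and it is stored in $O(\log\log K)$ nats. In the second phase, a vanishing fraction of the relays measures the higher digits. They do so for a few channel uses at a time, so their own running sums cost almost nothing.
\end{remark}

The allowance $\lambda_K$ disappears when an aperture of fixed total gain is divided among more and more relays.

\begin{corollary}\label{cor:limit}
Consider a regular sequence with $\dv G_j\to\bar{\dv G}_j$ and $2C_j/\log K_j\to c_j\in(0,\infty)$. Then $\mc C_{\rm G}(\dv C)$ converges in Hausdorff distance to the set of $\dv R\ge\dv 0$ such that
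\[
R_{\mc T}\le\psi_{\mc T}\Big(\sum_j\bar{\dv G}_j^{1/2}\dv B_j\bar{\dv G}_j^{1/2}\Big)\quad\text{for all }\mc T,
\]
for some $\dv 0\preceq\dv B_j\preceq\dv I$ with $\tr\dv B_j\le c_j$.
\end{corollary}
\begin{proof}
Bounded values of $x_j$ satisfy~\eqref{eq:B}. These values and $\lambda_K$ are absorbed in~\eqref{eq:C} by scaling $\dv B_j$ by $1-o(1)$. Apply the first part of Theorem~\ref{th:main} to $\dv C$ and the second to $\dv C-\lambda_K$.
\end{proof}

\begin{corollary}\label{cor:max}
Consider a regular sequence with $M=1$ in which the smallest eigenvalue of $\dv G$ is bounded away from zero. Let $C_{\rm MIMO}=\psi_{\mc L}(\dv G)$ and $C^\star=\max\{C_{\rm MIMO},\frac L2\log K\}$. The largest sum-rate in $\mc C_{\rm G}(C)$ is $C_{\rm MIMO}-o(1)$ if $C\ge C^\star+\lambda_K$, and only if $C\ge C^\star-o(\log K)$.
\end{corollary}
\begin{proof}
For sufficiency take $\dv B=\dv I$ and $x=C_{\rm MIMO}$. For necessity, \eqref{eq:B} and~\eqref{eq:C} give $C\ge C_{\rm MIMO}-o(1)$. By concavity,
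\[
\psi_{\mc L}(\dv G^{1/2}\dv B\dv G^{1/2})\le C_{\rm MIMO}-\tfrac12\tr\big(\dv G(\dv I+\dv G)^{-1}(\dv I-\dv B)\big).
\]
So~\eqref{eq:A} forces $\tr\dv B\to L$, and~\eqref{eq:C} gives $C\ge(\frac L2-o(1))\log K$.
\end{proof}

\subsection{On the Suboptimality of Routing and Recompression and Role of Time-Sharing}

For one user and one stripe, the bounds can be compared at the same link capacity. We write $C_{\rm G}$ and $C^{\rm uncons}$ for the two capacities, and define the effective signal-to-noise ratio (SNR)
\begin{equation}\label{eq:F}
F:=G\,\min\Big\{1,\frac{2C}{\log K}\Big\}.
\end{equation}

\begin{corollary}\label{cor:one}
For a regular sequence with $L=M=1$ and $C/\log\log K\to\infty$,
\begin{equation}\label{eq:one}
\frac12\log\frac{1+F}{1+Fe^{-2C}}-o(1)\ \le\ C_{\rm G}\ \le\ \min\Big\{C,\frac12\log(1+F)\Big\}+o(1).
\end{equation}
The bounds differ by at most half a bit plus $o(1)$. They differ by $o(1)$ if $|C-\frac12\log(1+F)|\to\infty$.
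\end{corollary}
\begin{proof}
The upper bound is Theorem~\ref{th:main}. The lower bound is proved at the end of Appendix~\ref{app:dir}. The last two claims follow from $(1+Fe^{-2C})/(1+F)\le(1+F)^{-1}+e^{-2C}$.
\end{proof}

\begin{example}\label{ex:sym}
Let $L=M=1$, and let all relays have the same fixed SNR $s>0$, so that $G=Ks$. Let $C=\frac c2\log K$ with $1<c<2$. By Corollary~\ref{cor:one},
\[
C_{\rm G}=\tfrac12\log(1+Ks)-o(1).
\]
Thus the stripe is asymptotically as good as a receiver that holds all $K$ antennas.

With routing, the network is the star of~\cite{EZCS} with link capacities that add up to $C$. By the real-valued form of~\cite[Theorem 5 and Proposition 3]{EZCS}, there are $b_k\in[0,1]$ with $0\le R\le C+\frac12\sum_k\log(1-b_k)$ and $R\le\frac12\log(1+s\sum_kb_k)$. Hence $\sum_k b_k\le2C$ and
\[
R\le\tfrac12\log(1+2sC)=\tfrac12\log\log K+O(1).
\]

Now consider recompression with a Gaussian test channel applied to every channel use. Let $\gamma_k$ be the SNR of the description sent by relay $k$, with $\gamma_0=0$. Even with Wyner--Ziv binning against the output of the next relay~\cite{DW}, this needs
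\[
C\ge\frac12\log\frac{\gamma_{k-1}+s}{\gamma_{k-1}+s-\gamma_k}+\frac12\log\frac{1+s+\gamma_k}{1+s}.
\]
Whenever $\gamma_k\ge\gamma_{k-1}$, this gives $\gamma_k^2\le s(1+s)e^{2C}$. By induction the same bound holds for all $k$, and so
\[
R\le \frac C2+O(1)=\frac c4\log K+O(1).
\]
For $c$ near one, this is about half of the capacity.
\end{example}

\begin{remark}
In a star with fixed Gaussian codebooks, time-sharing at the relays does not help~\cite[Proposition 3]{EZCS}. Our scheme uses it twice. Different channel uses are summed over different parts of the stripe, and they are unwrapped by different relays.
\end{remark}

\section{Price of Non-Awareness: A Loss Independent of the Number of Relays}\label{sec:aware}

In the unconstrained setting, a relay far down a stripe may decode part of a message and remove the noise from what it forwards. The users may also choose codebooks suited to the fronthaul. The next theorem limits what such strategies can gain.

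\begin{theorem}\label{th:aware}
Let $\Delta=\frac12\log(4e)$, which is less than $1.73$ bits. For every regular sequence of networks there are $\delta_K=o(1)$ and $\lambda_K=O(\log\log K)$ such that, for all large $K$, all $\dv C$ and all $\dv R\in\mc C^{\rm uncons}(\dv C)$,
\[
(\dv R-\Delta-\delta_K)^+\in\mc R^\star(\dv C+\delta_K)\cap\mc C_{\rm G}(\dv C+\lambda_K).
\]
\end{theorem}
\begin{proof}
See Appendix~\ref{app:aware}.
\end{proof}

\begin{corollary}\label{cor:aware}
Under the assumptions of Corollary~\ref{cor:one}, at the same link capacity,
\[
C^{\rm uncons}\le\min\Big\{C,\frac12\log(1+F)+\Delta\Big\}+o(1)\le C_{\rm G}+\frac12\log(1+4e)+o(1).
\]
The last constant is less than $1.79$ bits.
\end{corollary}
\begin{proof}
The first bound is Theorem~\ref{th:aware}. If $u$ denotes the minimum, then $(1+F)^{-1}+e^{-2C}\le(4e+1)e^{-2u}$. Now use the lower bound in~\eqref{eq:one}.
\end{proof}

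\begin{remark}
The cut-set bound $\min\{C,\frac12\log(1+G)\}$ does not give the capacity within a constant. Take equal gains, $C=(\log\log K)^2$ and $G=e^{2C}$. By Corollary~\ref{cor:aware}, the cut-set bound exceeds $C^{\rm uncons}$ by at least $(\frac12-o(1))\log\log K$.
\end{remark}

\begin{remark}
The proof gives the CP an auxiliary Gaussian observation of the inputs. Auxiliary receivers are used for single-relay channels in~\cite{EGN}. Here this observation is gradually exchanged for an observation of the relay outputs, by means of the relation between mutual information and mean-square error~\cite{GSV}. This lets Lemma~\ref{lem:stream} act on inputs of arbitrary distribution.
\end{remark}

\section{Concluding Remarks}

For long regular stripes, fronthaul capacity serves two purposes: it carries information about the users, and it holds the running sums that produce the array gain. With oblivious relays and fixed Gaussian codebooks, the second purpose costs $\frac12\log K$ per dimension to first order, and a stripe can meet the two needs one after the other. If its links cannot pay this cost, the array gain that it collects falls in proportion.

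Our results are asymptotic, and we have not tried to make the error terms small for moderate $K$. We have not determined the exact constant in~\eqref{eq:one} when $C-\frac12\log(1+F)$ stays bounded, nor the exact gain from non-Gaussian inputs. Stripes that violate~\eqref{eq:reg}, and trees with a growing number of branches, are also left open.

\appendices

\section{Proof of Lemma~\ref{lem:stream}}\label{app:stream}

Let $\hat{\dv S}=\E[\sum_w\dv Z_w|\Omega,J_m]$ and $\Phi=\E|\hat{\dv S}|^2$. Consider the martingale
\[
\phi_k:=\E[\hat{\dv S}\,|\,\Omega,\omega_1,\dots,\omega_k],\qquad \phi_0=\dv 0,\quad\phi_m=\hat{\dv S}.
\]
Since $\hat{\dv S}$ is a function of $(\Omega,J_k,\omega_{k+1},\dots,\omega_m)$, the vector $\phi_k$ is a function of $(\Omega,J_k)$. For $k>m$ set $J_k=J_m$ and $\phi_k=\phi_m$. Let
\[
v_k=\E|\phi_k-\phi_{k-1}|^2,\qquad a_w=\E\langle\dv Z_w,\hat{\dv S}\rangle .
\]
Then $\sum_kv_k=\sum_wa_w=\Phi$.

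Fix $w\le m$ and $k\geq w$, and let $\dv D=\phi_k-\phi_{w-1}$. This is a function of $(\Omega,\omega^{w-1},J_k)$. By the martingale property, and because $\dv Z_w$ is centered and independent of $\phi_{w-1}$,
\[
\E\langle\dv Z_w,\dv D\rangle=a_w,\qquad \E|\dv D|^2=v_w+\dots+v_k .
\]
Apply the Donsker--Varadhan inequality to the conditional law of $\omega_w$ given $(\Omega,\omega^{w-1},J_k)$, with the test function $t\langle\dv Z_w,\dv D\rangle$. After averaging,
\[
I(\omega_w;J_k|\Omega,\omega^{w-1})\ge ta_w-\frac{t^2}2(v_w+\dots+v_k).
\]
Take $k=w+\ell-1$ and $t=1/\ell$, and sum over $w$. Each $v_i$ occurs at most $\ell$ times, so
\begin{equation}\label{eq:lag}
\sum_{w=1}^mI(\omega_w;J_{w+\ell-1}|\Omega,\omega^{w-1})\ge\frac\Phi\ell-\frac{\ell\Phi}{2\ell^2}=\frac\Phi{2\ell}.
\end{equation}
Now sum~\eqref{eq:lag} over $\ell\le\ell_0:=\lfloor m/\log m\rfloor$. By the chain rule, the terms with a given $k=w+\ell-1$ add up to at most $H(J_k|\Omega)\le h$. There are fewer than $m+\ell_0$ values of $k$. Therefore $(m+\ell_0)h\ge\frac12\Phi\log(\ell_0+1)$, which gives~\eqref{eq:stream}. \qed

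\section{Proof of the Converse Part of Theorem~\ref{th:main}}\label{app:conv}

Fix a code with deterministic relays. We replace $\dv R$ by $(\dv R-\epsilon_n)^+$, so that~\eqref{eq:fano} holds with $\epsilon_n=0$. This is harmless because $\mc R^\star(\dv C)$ is closed and the estimates below do not depend on $n$. We write $\dv X$ for the inputs of all users over the whole block. The first two subsections apply to both settings.

\subsection{The Rates $x_j$}

Let $y_j=\frac1n\min_kI(\dv X;J_k)\le C_j$, where $k$ runs over stripe $j$. For every relay $k$ of that stripe,
\begin{equation}\label{eq:h}
H(J_k|\dv X)\le n(C_j-y_j).
\end{equation}

\begin{lemma}\label{lem:flow}
There are $x_j\ge0$ that satisfy~\eqref{eq:B}, $x(\mc U_j)\le y_j$ and $x(\mc U_j)+x_j\le C_j$.
\end{lemma}
\begin{proof}
Define
\[
\rho(\mc S)=\max_{\mc T\subseteq\mc L}\Big[R_{\mc T}-\psi_{\mc T}\Big(\sum_{j\notin\mc S}\dv G_j\Big)\Big]\ \ge0 .
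\]
For one channel use with standard Gaussian inputs, the $\psi$-term equals $h(\dv Y_{\mc S^c},X_{\mc T^c})$ minus a modular function, where $\dv Y_{\mc S^c}$ collects the outputs of the stripes outside $\mc S$. It is therefore submodular in the pair $(\mc T,\mc S)$. Taking the union and the intersection of two maximizing sets $\mc T$ shows that $\rho$ is supermodular.

Next define, starting from the leaves,
\[
r_j(\mc S)=\min\Big\{C_j,\ C_j\mathbf 1\{j\in\mc S\}+\min\Big\{y_j,\sum_{i\text{ feeds }j}r_i(\mc S)\Big\}\Big\}.
\]
Let $r$ be the sum of $r_j$ over the stripes that feed the CP. Sums and truncations preserve monotone submodular functions, so $r$ is submodular. Also $r(\emptyset)=0$, $r(\mc U_j)\le y_j$ and $r(\mc U_j\cup\{j\})\le C_j$.

We claim that $\rho\le r$. Select a set $\mc E$ of links by following the recursion from the CP. If $j\in\mc S$, select the last link of stripe $j$ and stop. Otherwise, if the inner minimum equals $y_j$, select the link that defines $y_j$ and stop. In the remaining case, go on to the stripes that feed $j$.

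The selected links have disjoint sets of upstream relays, and these sets cover all stripes in $\mc S$. Moreover $\sum_{k\in\mc E}I(\dv X;J_k)\le nr(\mc S)$. Let $\dv Y'$ collect the outputs of the uncovered relays. Then $J_{\rm CP}$ is a function of $\dv Y'$ and $\{J_k\}_{k\in\mc E}$, and these variables are independent given $\dv X$. So~\eqref{eq:fano} gives
\[
nR_{\mc T}\le\sum_{k\in\mc E}I(\dv X;J_k)+I(X_{\mc T}^n;\dv Y'|X^n_{\mc T^c})\le nr(\mc S)+n\psi_{\mc T}\Big(\sum_{j\notin\mc S}\dv G_j\Big).
\]
The last step uses that the users are independent and have power at most one. This proves the claim, and in particular $\rho(\emptyset)=0$.

Frank's sandwich theorem~\cite{Frank} states that if $\rho$ is supermodular, $r$ is submodular, $\rho\le r$ and $\rho(\emptyset)=r(\emptyset)=0$, then some vector $x$ satisfies $\rho(\mc S)\le x(\mc S)\le r(\mc S)$ for all $\mc S$. This vector has the required properties.
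\end{proof}

Call $\dv B$ \emph{admissible} for stripe $j$ if $\dv 0\preceq\dv B\preceq\dv I$ and $\tr\dv B\le2(C_j-y_j)/\log K_j$. By Lemma~\ref{lem:flow}, admissible matrices satisfy~\eqref{eq:C}. It remains to prove~\eqref{eq:A}.

\subsection{The Matrices $\dv B_j$}

A \emph{segment} consists of $m'\ge3$ consecutive windows of a stripe $j$. Let $\dv Y=\dv H\dv X+\dv N$ stack its outputs over the block, and let $J$ be the index that leaves it. Let $W$ be a collection of indices that includes all those entering the segment, and none produced in the segment or downstream of it. Then $\dv N$ is independent of $(\dv X,W)$.

For $\tau\ge0$ let $\tilde{\dv Y}_\tau=\sqrt\tau\,\dv Y+\dv N'$, where $\dv N'$ is a new standard Gaussian vector. Define
\begin{align*}
\dv u_\tau&=\E[\dv N|\dv X,W,\tilde{\dv Y}_\tau,J]-\E[\dv N|\dv X,W,\tilde{\dv Y}_\tau],\qquad \dv s_\tau=\dv H^T\dv u_\tau,\\
\dv\Phi(\tau)&=\frac{1+\tau}n\sum_{i=1}^n\E[\dv s_{\tau,i}\dv s_{\tau,i}^T],
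\end{align*}
where $\dv s_{\tau,i}\in\mathbb R^L$ is the component of $\dv s_\tau$ at time $i$.

\begin{lemma}\label{lem:seg}
$\dv\Phi(\tau)=(1+\epsilon)\frac{m'}{m_j}\dv G_j^{1/2}\dv B(\tau)\dv G_j^{1/2}$ for a matrix $\dv 0\preceq\dv B(\tau)\preceq\dv I$ with $\tr\dv B(\tau)\le2(C_j-y_j)/\beta(m')$.
\end{lemma}
\begin{proof}
Let $\Omega=(\dv X,W,\tilde{\dv Y}_\tau)$. The vector $\sqrt{1+\tau}(\dv N-\E[\dv N|\Omega])$ is standard Gaussian and independent of $\Omega$. Let $\omega_w$ be its part in window $w$. The index leaving window $w$ is a function of $\Omega$, $\omega_w$ and the index leaving the previous window of the segment. By~\eqref{eq:h}, its entropy given $\Omega$ is at most $n(C_j-y_j)$.

Let $\dv H_w$ stack the channel matrices of window $w$, and let $\dv P=((1+\epsilon)\dv G_j/m_j)^{1/2}$. By~\eqref{eq:reg}, $\dv H_w^T=\dv P\dv O_w$ for a matrix $\dv O_w$ of operator norm at most one. Let $\dv Z_w\in\mathbb R^{nL}$ be obtained by applying $\dv O_w$ to $\omega_w$ at each time. It is Gaussian with covariance at most $\dv I$. With $\hat{\dv S}=\E[\sum_w\dv Z_w|\Omega,J]$, we have $\sqrt{1+\tau}\,\dv s_{\tau,i}=\dv P\hat{\dv S}_i$. Set
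\[
\dv B(\tau)=\frac1{nm'}\sum_{i=1}^n\E[\hat{\dv S}_i\hat{\dv S}_i^T].
\]
Jensen's inequality gives $\dv B(\tau)\preceq\dv I$, and Lemma~\ref{lem:stream} bounds the trace.
\end{proof}

\subsection{Gaussian Codebooks}

Number the stripes so that upstream stripes come first. Take each stripe $j$ as one segment, with outgoing index $J^{(j)}$ and $W=(J^{(1)},\dots,J^{(j-1)})$. Let $\dv s^{(j)}$ and $\dv\Phi_j$ be the quantities above at $\tau=0$.

The indices $J^{(i)}$ with $i>j$ are functions of $\dv X$, $J^{(1)},\dots,J^{(j)}$ and the noises of later stripes. So conditioning on them does not change $\dv s^{(j)}$. Also $\E[\dv s^{(j)}|\dv X,J^{(1)},\dots,J^{(j-1)}]=\dv 0$, so the vectors $\dv s^{(j)}$ are uncorrelated. Differentiating the Gaussian density shows that the score of the CP's observation is
\[
\dv s:=\nabla_{\dv x}\log p(J_{\rm CP}|\dv x)\big|_{\dv x=\dv X}=\E\Big[\sum_j\dv s^{(j)}\,\Big|\,\dv X,J_{\rm CP}\Big].
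\]
Hence $\dv\Phi:=\frac1n\sum_i\E[\dv s_i\dv s_i^T]\preceq\sum_j\dv\Phi_j$. We have $\beta(m_j)=(1-o(1))\log K_j$. So Lemma~\ref{lem:seg}, followed by a scaling by $1-o(1)$, gives admissible matrices $\dv B_j$ with
\begin{equation}\label{eq:Phi}
\dv\Phi\preceq(1+o(1))\sum_j\dv G_j^{1/2}\dv B_j\dv G_j^{1/2}.
\end{equation}

Write the input at each time as $\dv D\bar{\dv X}_i$, where $\bar{\dv X}_i$ is standard Gaussian and $\dv D={\rm diag}(\sqrt{p_l})\preceq\dv I$. Since $\E[\dv s|\dv X]=\dv 0$, the Fisher information matrix $\dv J$ of $\bar X^n_{\mc T}$ given $(\bar X^n_{\mc T^c},J_{\rm CP})$ has diagonal blocks $\dv I+(\dv D\,\E[\dv s_i\dv s_i^T]\,\dv D)_{\mc T}$. The conditional differential entropy of $\bar X^n_{\mc T}$ is at least $\frac12\log\det(2\pi e\,\dv J^{-1})$; see~\cite{DCT} and~\cite[Lemma 2]{EZCS}. Fischer's determinant inequality and the concavity of $\log\det$ now give
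\[
I(X^n_{\mc T};J_{\rm CP}|X^n_{\mc T^c})\le\tfrac12\log\det\dv J\le n\psi_{\mc T}(\dv D\dv\Phi\dv D)\le n\psi_{\mc T}(\dv\Phi).
\]
Together with~\eqref{eq:fano} and~\eqref{eq:Phi}, this proves~\eqref{eq:A} up to $o(1)$. \qed

\section{Proof of the Direct Part of Theorem~\ref{th:main}}\label{app:dir}

All users transmit with $p_l=1$. Let $\Lambda=\lceil\log K\rceil$. In this appendix, $\dv X\in\mathbb R^L$ is the input at one channel use. We first show that a stripe can imitate a single relay.

\subsection{Processing within One Stripe}

\begin{lemma}\label{lem:emul}
Fix a stripe $j$, a matrix $\Lambda^{-1}\dv I\preceq\dv B\preceq\dv I$ and a rate $x\ge0$. The channel uses can be divided into finitely many classes of equal size with the following properties.
\begin{enumerate}
\item For each class, one relay obtains, for each use in the class, a finite-valued vector
\[
\hat{\dv Z}=\dv A\dv X+\dv N^\star+\dv e\in\mathbb R^L,\qquad \dv A^T\dv A=\dv G_j^{1/2}\dv B\dv G_j^{1/2}.
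\]
Here $\dv N^\star$ is a linear function of the stripe's noises with covariance at most $(1+o(1))\dv I$, and $\E|\dv e|^2=o(1)$. Within a class, the channel from $\dv X$ to $\hat{\dv Z}$ is memoryless. It involves only the noises and the private randomness of the stripe.
\item That relay can send any function of these vectors to the end of the stripe, at rate $x$ per use in the class.
\item The load on each link of the stripe is at most
\begin{equation}\label{eq:load}
\max\Big\{\frac{\tr\dv B}2\log K_j+10L\log\Lambda,\ \ x+o(1)\Big\}.
\end{equation}
\end{enumerate}
The $o(1)$ terms do not depend on $\dv B$ or $x$.
\end{lemma}

\begin{proof}
Write $m=m_j$, $\dv G=\dv G_j$ and $\dv B=\sum_ib_i\dv q_i\dv q_i^T$, with orthonormal $\dv q_i$. Let $\dv A$ have rows $\sqrt{b_i}\dv q_i^T\dv G^{1/2}$. By~\eqref{eq:reg}, a linear function of the outputs of window $w$ has the form
\[
\dv W_w=\sqrt{(1-\epsilon)/m}\;\dv G^{1/2}\dv X+\dv N_w^\star,\qquad{\rm Cov}(\dv N^\star_w)\preceq\dv I .
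\]
For a set $\mc A$ of windows define
\begin{equation}\label{eq:Z}
Z_i(\mc A)=\frac1{|\mc A|}\sqrt{\frac{b_im}{1-\epsilon}}\sum_{w\in\mc A}\dv q_i^T\dv W_w .
\end{equation}
This equals $(\dv A\dv X)_i$ plus noise of variance at most $b_im/((1-\epsilon)|\mc A|)$. It is a sum with one term for each relay in $\mc A$.

To \emph{accumulate} such a sum modulo an integer $P$, each relay rounds its term to one of the two nearest multiples of $\zeta=1/(\Lambda\lceil\sqrt{K_j}\rceil)$. The rounding is random and unbiased. The relay adds the result to the incoming value modulo $P$. A running sum takes $\log(P/\zeta)$ nats. Given the outputs, the rounding errors are independent and centered. By Hoeffding's lemma, their total is sub-Gaussian with variance parameter at most $K_j\zeta^2/4\le\Lambda^{-2}$.

Reserve, at the end of the stripe, $\Lambda^2$ consecutive \emph{runs} of $\lfloor m/\Lambda^3\rfloor$ windows each. The first $m_1\ge m(1-1/\Lambda)$ windows remain, and we regard them as a cycle. A class of channel uses is a pair $(t,g)\in[1\!:\!m_1]\times[1\!:\!\Lambda^2]$.

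\emph{First phase.} For a use in class $(t,g)$, let $\mc A_i$ be the cyclic interval of $\lfloor b_im_1\rfloor$ windows that starts at window $t$. Let $Z_i=Z_i(\mc A_i)$, and write $\dv Z=\dv A\dv X+\dv N^\star$. The windows have independent noises and the $\dv q_i$ are orthonormal. So for every $\boldsymbol\alpha\in\mathbb R^L$,
\[
{\rm Var}\langle\boldsymbol\alpha,\dv N^\star\rangle\le\sum_i\frac{\alpha_i^2\,b_im}{(1-\epsilon)\lfloor b_im_1\rfloor}=(1+o(1))|\boldsymbol\alpha|^2 .
\]
Here we used $b_im_1\ge m_1/\Lambda\to\infty$.

The set $\mc A_i$ consists of at most two ordinary intervals. Along each of them, the relays accumulate their part of $Z_i$ modulo $\Lambda^2$. The last relay of the interval rounds the result down to a multiple of $1/\Lambda$. This \emph{stored value} takes $3\log\Lambda$ nats and is forwarded unchanged. The stored values determine $Z_i'=Z_i+e_i'$ modulo $\Lambda^2$, where $e_i'$ is the total rounding error and $\E e_i'^2=O(\Lambda^{-2})$.

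A given window belongs to $\mc A_i$ for a fraction at most $b_i$ of the channel uses. For large $K$, the load in this phase is therefore at most
\[
\tr\dv B\cdot\log\big(\Lambda^3\lceil\sqrt{K_j}\rceil\big)+6L\log\Lambda\le\tfrac12\tr\dv B\log K_j+10L\log\Lambda .
\]

\emph{Second phase.} Run $g$ serves only the classes $(t,g)$, which make up a fraction $\Lambda^{-2}$ of the uses. For each such use and each $i$, it accumulates $Z_i(\text{run }g)$ modulo $P=\lceil K^{\kappa+1}\rceil$. Let $Z_i''$ be the rounded sum without the modulo reduction. The last relay of the run reads the result in $[-P/2,P/2)$. Since $\dv G\preceq K^\kappa\dv I$, it obtains $Z_i''$ except on an overflow event of probability at most $e^{-K}$. It then lets $\hat Z_i$ be the number congruent to $Z_i'$ modulo $\Lambda^2$ that is nearest to its reading.

The signal cancels in $D_i=Z_i''-Z_i'$. What remains is Gaussian noise of variance $O(\Lambda^3)$, together with the rounding errors. Thus $\Pr\{|D_i|>z\}\le2e^{-cz^2/\Lambda^3}$ for all $z\geq0$ and a constant $c>0$. Without overflow, $\hat Z_i=Z_i'$ if $|D_i|<\Lambda^2/2$, and $|\hat Z_i-Z_i'|\le2|D_i|$ in any case. On overflow, $\hat Z_i$ and the fourth moment of $Z'_i$ are polynomially bounded in $K$, so the Cauchy--Schwarz inequality shows that this event contributes $o(1)$. Hence
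\[
\E(\hat Z_i-Z_i')^2\le4\E\big[D_i^2\mathbf 1\{|D_i|\ge\Lambda^2/2\}\big]+o(1)=O(\Lambda^4e^{-c\Lambda/4})+o(1)=o(1).
\]
So $\dv e=\hat{\dv Z}-\dv Z$ satisfies $\E|\dv e|^2=o(1)$.

The last relay of run $g$ discards the stored values of its classes, and replaces them by their messages of rate $x$. A link in this phase thus carries, for each class, either its stored values or its message. It also carries the running sums of one run, which cost $L\Lambda^{-2}\log(P/\zeta)=o(1)$. Its load is at most $\max\{6L\log\Lambda,x\}+o(1)$. This proves~\eqref{eq:load}.
\end{proof}

\subsection{Decoding at the CP}

Apply Lemma~\ref{lem:emul} to every stripe, with matrices $\dv B_j'$ and rates $x_j'$, and let $\dv F_j=\dv G_j^{1/2}\dv B'_j\dv G_j^{1/2}$. Downstream stripes forward the messages unchanged. Take a common refinement of the partitions into classes, and code separately in each part.

Each part is a star network with $M$ oblivious relays, whose outputs $\hat{\dv Z}_j$ are independent given $\dv X$. By the direct part of~\cite[Theorem 1]{EZCS}, with the usual extension to Gaussian inputs and test channels, its capacity region contains every $\dv R$ with
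\begin{equation}\label{eq:CF}
R_{\mc T}\le\sum_{j\in\mc S}\big[x_j'-I(\hat{\dv Z}_j;\dv U_j|\dv X)\big]+I(X_{\mc T};\dv U_{\mc S^c}|X_{\mc T^c})
\end{equation}
for all nonempty $\mc T$ and all $\mc S$. We let $\dv U_j$ be $\hat{\dv Z}_j$ plus independent $\mc N(\dv 0,v\dv I)$ noise. We claim that, uniformly in $v>0$,
\begin{align}
I(\hat{\dv Z}_j;\dv U_j|\dv X)&\le\frac L2\log\Big(1+\frac1v\Big)+o(1),\label{eq:pen}\\
I(X_{\mc T};\dv U_{\mc S^c}|X_{\mc T^c})&\ge\psi_{\mc T}\Big(\frac1{1+v}\sum_{j\notin\mc S}\dv F_j\Big)-o(1).\label{eq:gain}
\end{align}
Inequality~\eqref{eq:pen} is the maximum-entropy bound for $\dv U_j-\dv A_j\dv X$.

For~\eqref{eq:gain}, subtract the contribution of $X_{\mc T^c}$ from $\dv U_{\mc S^c}$. This leaves $\dv U'=\dv A'X_{\mc T}+\dv N''+\dv e''$. Here $\dv A'^T\dv A'=(\sum_{j\notin\mc S}\dv F_j)_{\mc T}$ and $\E|\dv e''|^2=o(1)$. The noise $\dv N''$ is independent of $\dv X$, with covariance at most $\sigma^2\dv I$, where $\sigma^2=1+v+o(1)$. Let $\dv\Theta=\dv I+\dv A'^T\dv A'/\sigma^2$ and $\hat X_{\mc T}=\dv\Theta^{-1}\dv A'^T\dv U'/\sigma^2$.

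Without $\dv e''$, the vector $\dv\Theta^{1/2}(X_{\mc T}-\hat X_{\mc T})$ would have covariance at most $\dv I$. The term $\dv e''$ changes it by a vector of norm at most $|\dv e''|/\sigma$. Its second moment is therefore at most $|\mc T|+o(1)$. The maximum-entropy bound now shows that the mutual information is at least $\frac12\log\det\dv\Theta-o(1)$, which gives~\eqref{eq:gain}.

Now let $\dv R\in\mc R^\star(\dv C)$, with associated $x_j$ and $\dv B_j$. Obtain $\dv B_j'$ by raising the eigenvalues of $\dv B_j$ to at least $1/\Lambda$. Let $x_j'=x_j+2L\log\Lambda$ and $v=1/\Lambda$.

For $\mc S=\emptyset$, \eqref{eq:A} shows that the right side of~\eqref{eq:CF} is at least $R_{\mc T}-o(1)$. For $\mc S\ne\emptyset$, we use $\dv F_j\succeq\dv G_j/\Lambda$. The right side of~\eqref{eq:CF} is then at least
\[
x(\mc S)+\psi_{\mc T}\Big(\sum_{j\notin\mc S}\dv G_j\Big)+2L\log\Lambda-L\log(1+\Lambda)-o(1),
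\]
which exceeds $R_{\mc T}$ for large $K$, by~\eqref{eq:B}. Finally, $\tr\dv B_j'\le\tr\dv B_j+L/\Lambda$. By~\eqref{eq:load} and~\eqref{eq:C}, the load in stripe $j$, including the transit traffic $x'(\mc U_j)$, is at most $C_j+O(\log\Lambda)$. This proves the direct part. \qed

\subsection{The Lower Bound in Corollary~\ref{cor:one}}

Choose
\[
B'=\min\Big\{1,\frac{2(C-10\log\Lambda)}{\log K}\Big\},\qquad x'=C-o(1),
\]
so that the load~\eqref{eq:load} is at most $C$. Since $C/\log\Lambda\to\infty$, we have $B'\ge1/\Lambda$ and $GB'=(1-o(1))F$. With $\alpha=1/(1+v)$, inequalities~\eqref{eq:CF}--\eqref{eq:gain} give
\[
C_{\rm G}\ge\min\Big\{\frac12\log(1+\alpha F),\ C+\frac12\log(1-\alpha)\Big\}-o(1).
\]
The choice $\alpha=(e^{2C}-1)/(e^{2C}+F)$ gives the lower bound in~\eqref{eq:one}. \qed

\section{Proof of Theorem~\ref{th:aware}}\label{app:aware}

We use the notation and the first two subsections of Appendix~\ref{app:conv}, and again let $\Lambda=\lceil\log K\rceil$.

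\subsection{Choice of the Matrices and of the Auxiliary Observation}

Cut each stripe into $\Lambda^3$ segments whose numbers of windows differ by at most one. Order all segments so that upstream ones come first. For segment $\nu$, let $J^{(\nu)}$ be its outgoing index and let $W_\nu$ be the collection of all earlier outgoing indices. Define
\[
\bar{\dv\Phi}_\nu=\int_0^\infty\frac{\dv\Phi_\nu(\tau)}{2(1+\tau)^{3/2}}\,d\tau .
\]
The weight in this integral is a probability density. Every segment of stripe $j$ has $\beta(m')=(1-o(1))\log K_j$. Averaging Lemma~\ref{lem:seg} over $\tau$ and over the segments of each stripe therefore gives admissible $\dv B_j$, and $1\le\eta=1+o(1)$, such that $\sum_\nu\bar{\dv\Phi}_\nu\preceq\eta\sum_j\dv G_j^{1/2}\dv B_j\dv G_j^{1/2}$.

Raise the eigenvalues of each $\dv B_j$ to at least $\Lambda^{-2}$. Then~\eqref{eq:C} holds with $C_j+o(1)$. Let $\dv F=\sum_j\dv G_j^{1/2}\dv B_j\dv G_j^{1/2}$ for the new matrices. None of these choices depends on a set of users.

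Now fix a nonempty $\mc T$, and let $\dv\Gamma=\eta\dv F_{\mc T}+K^{-1}\dv I$. For $\dv z\in\mathbb R^{n|\mc T|}$ write $|\dv z|^2_{\dv\Gamma}=\sum_i\dv z_i^T\dv\Gamma\dv z_i$. For large $K$, the matrices $\dv H_k^T\dv H_k$ of a segment of stripe $j$ add up to at most $2\dv G_j/\Lambda^3$. Also $\dv F\succeq\dv G_j/\Lambda^2$. So, with $\theta=2/\Lambda$, the channel $\dv H$ of every segment satisfies
\begin{equation}\label{eq:theta}
|\dv H\dv z|^2\le\theta|\dv z|^2_{\dv\Gamma}
\end{equation}
for all input vectors $\dv z$ supported on the users in $\mc T$.

For $\gamma\ge0$, let $\dv V_\gamma$ consist of the vectors $\sqrt\gamma\,\dv\Gamma^{1/2}X_{\mc T,i}$, $i\le n$, plus new standard Gaussian noise. Let $\gamma_0=4+\theta$. By~\eqref{eq:fano} and the chain rule,
\begin{equation}\label{eq:chain}
nR_{\mc T}\le\frac n2\log\det(\dv I+\gamma_0\dv\Gamma)+\sum_\nu I(X^n_{\mc T};J^{(\nu)}|\dv V_{\gamma_0},X^n_{\mc T^c},W_\nu).
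\end{equation}

\subsection{The Contribution of One Segment}

We show that
\begin{equation}\label{eq:seg}
I(X^n_{\mc T};J^{(\nu)}|\dv V_{\gamma_0},X^n_{\mc T^c},W_\nu)\le\frac n2\tr\big(\dv\Gamma^{-1}(\bar{\dv\Phi}_\nu)_{\mc T}\big).
\end{equation}
Drop the index $\nu$. Let $\Xi=(\dv V_\gamma,\tilde{\dv Y}_\tau,X^n_{\mc T^c},W)$ and
\[
g(\gamma,\tau)=I(\dv X;J|\Xi)=H(J|\Xi)-H(J|\dv X,W,\tilde{\dv Y}_\tau).
\]
The left side of~\eqref{eq:seg} is $g(\gamma_0,0)$. Define
\[
\dv d=\E[\dv X|\Xi,J]-\E[\dv X|\Xi],\qquad\dv a=\E[\dv Y|\Xi,J]-\E[\dv Y|\Xi].
\]
The vector $\dv d$ is supported on the users in $\mc T$.

For a vector $\dv S$ with finite second moment, the mutual information between $\dv S$ and $\sqrt\gamma\,\dv S$ plus standard Gaussian noise has derivative in $\gamma$ equal to half the minimum mean-square error. This also holds with side information~\cite{GSV}. Apply it with and without $J$ as side information, and subtract. This gives
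\begin{equation}\label{eq:der}
\frac{\partial g}{\partial\gamma}=-\frac12\E|\dv d|^2_{\dv\Gamma},\qquad
\frac{\partial g}{\partial\tau}=-\frac12\big(\E|\dv a|^2-\E|\dv u_\tau|^2\big).
\end{equation}

We have $\E[\dv Y|\dv X,\Xi]=(\dv H\dv X+\sqrt\tau\,\tilde{\dv Y}_\tau)/(1+\tau)$, and conditioning also on $J$ adds $\dv u_\tau$. By the tower property,
\[
\dv a=\frac{\dv H\dv d}{1+\tau}+\E[\dv u_\tau|\Xi,J].
\]
Put $t=1+\tau$. Since $\dv d$ is a function of $(\Xi,J)$, Jensen's inequality and~\eqref{eq:theta} give
\begin{equation}\label{eq:a}
\E|\dv a|^2-\E|\dv u_\tau|^2\le\frac\theta{t^2}\E|\dv d|^2_{\dv\Gamma}+\frac2t\E\langle\dv d,\dv s_\tau\rangle .
\end{equation}

Follow the curve $\gamma(\tau)=4t^{-1/2}+\theta t^{-1}$, which starts at $\gamma_0$. Its derivative is $-2t^{-3/2}-\theta t^{-2}$. By~\eqref{eq:der} and~\eqref{eq:a}, and then by completing the square,
\begin{align*}
\frac{d}{d\tau}g(\gamma(\tau),\tau)&\ge t^{-3/2}\E|\dv d|^2_{\dv\Gamma}-t^{-1}\E\langle\dv d,\dv s_\tau\rangle\\
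&\ge-\frac{t^{-1/2}}4\E\big|(\dv s_\tau)_{\mc T}\big|^2_{\dv\Gamma^{-1}}
=-\frac n4t^{-3/2}\tr\big(\dv\Gamma^{-1}\dv\Phi(\tau)_{\mc T}\big).
\end{align*}
The index $J$ is a finite-valued function of $(\dv Y,W)$, and $\tilde{\dv Y}_\tau/\sqrt\tau\to\dv Y$. So $g(\gamma(\tau),\tau)\le H(J|\tilde{\dv Y}_\tau,W)\to0$ as $\tau\to\infty$. Integrating over $\tau$ proves~\eqref{eq:seg}.

\subsection{Conclusion}

Since $\sum_\nu(\bar{\dv\Phi}_\nu)_{\mc T}\preceq\dv\Gamma$, the sum in~\eqref{eq:chain} is at most $n|\mc T|/2$. For $K\ge2$ we also have $\dv I+\gamma_0\dv\Gamma\preceq\gamma_0\eta(\dv I+\dv F_{\mc T})$. Therefore
\[
R_{\mc T}\le\psi_{\mc T}(\dv F)+\frac{|\mc T|}2\big(1+\log(\gamma_0\eta)\big)=\psi_{\mc T}(\dv F)+|\mc T|(\Delta+o(1))
\]
for all $\mc T$. Together with Lemma~\ref{lem:flow}, this shows that $(\dv R-\Delta-o(1))^+\in\mc R^\star(\dv C+o(1))$. The direct part of Theorem~\ref{th:main} gives the remaining claim, after enlarging $\delta_K$ and $\lambda_K$. \qed

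\end{document}
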